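# How Many Policies Does Exploration Need? Sparse and Deterministic Algorithms for Contextual Bandits under Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FALCON algorithm of Simchi-Levi and Xu (2022) is analyzed as if it drew, in every round, a deterministic policy from a distribution supported on all policies. We ask how many deterministic policies a learner really needs. For $K$ actions, $T$ rounds and a general finite function class, we show that $\Theta(K\log T/\log\log T)$ policies are necessary and sufficient for near-optimal regret. More precisely, about $(K-1)L$ policies give regret of order $T^{(L+1)/(2L+1)}$ and no better. Our algorithm is deterministic and makes $O(\log\log T)$ calls to an offline regression oracle. Our lower bound allows unlimited computation and unlimited switching among the policies. When $T$ is unknown, the same number of policies suffices, but the number of switches among them rises to $\Theta(K(\log T/\log\log T)^2)$.

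## 1. Introduction

General-purpose contextual bandit algorithms usually explore by randomizing over policies, that is, over maps from contexts to actions. Agarwal et al. (2014) randomize over $\widetilde O(\sqrt{KT/\log|\Pi|})$ members of a given class $\Pi$, and show that their variance constraints can force a support of this size.

Under realizability, Simchi-Levi and Xu (2022) drop the restriction to $\Pi$. Their algorithm, FALCON, randomizes separately at each context. They analyze it through a *virtual process*, in which the learner draws a policy from a product measure on the *universal policy space* $\mathcal A^{\mathcal X}$ before seeing the context. This measure has full support, and it is updated only $O(\log\log T)$ times.

In many experiments the virtual process is the real one. An organization prepares a few deterministic decision rules, each of which must be reviewed and deployed, and divides its traffic among them. The number of rules is then a scarce resource.

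Two extreme cases suggest that this number should also be doubly logarithmic. With a single context, $O(K\log\log T)$ changes of action suffice (Cesa-Bianchi et al. 2013). If contexts never repeat, one draw from the product measure per epoch reproduces FALCON, so $O(\log\log T)$ policies suffice. The general problem turns out to be exponentially harder than both.

### 1.1. Our Contributions

We study the following question: *How many distinct policies from the universal policy space must a learner use to attain a given regret?*

**The trade-off.** For a finite class $\mathcal F$ and $L\ge1$, we attain regret
$$O\Big(\log(2L)\;T^{\frac{L+1}{2L+1}}\,(K\log|\mathcal F|)^{\frac{L}{2L+1}}\Big)$$
with $(K-1)L+\lfloor\log_2L\rfloor+2$ policies. No learner with at most $(K-1)(L+1)$ policies has a better exponent. If one action has a known mean reward, then $(K-1)L+1$ policies suffice, which determines the minimax exponent at every budget.

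**A deterministic reduction to offline regression.** Our algorithm is a successive elimination method whose thresholds do not depend on the context. With $O(K\log T)$ policies and $O(\log\log T)$ oracle calls, its expected regret is $O(\sqrt{KT\log|\mathcal F|}\log\log T)$. This matches FALCON's rate for the same order of oracle calls.

**The price of an unknown horizon.** Not knowing $T$ does not change the order of the number of policies. It does force the learner to switch more often, and we determine the required number of switches up to a constant factor.

**Table 1.** Resources needed for regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$, with $\lambda=\log T/\log\log T$.

| Algorithm | Distinct policies | Switches | Oracle calls |
|---|---|---|---|
| Agarwal et al. (2014) | $\widetilde O(\sqrt{KT/\log\lvert\mathcal F\rvert})$ | up to $T$ | $\widetilde O(\sqrt{KT/\log\lvert\mathcal F\rvert})$, classification |
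| FALCON, known $T$ | up to $T$ | up to $T$ | $O(\log\log T)$ |
| SWEEP (this paper), known $T$ | $O(K\lambda)$ | $O(K\lambda)$ | $O(\log\log T)$ |
| Lower bound, known $T$ | $\Omega(K\lambda)$ | $\Omega(K\lambda)$ | |
| REPLAY (this paper), unknown $T$ | $O(K\lambda)$ | $O(K\lambda^2)$ | $O(\lambda)$ |
| Lower bound, unknown $T$ | $\Omega(K\lambda)$ | $\Omega(K\lambda^2)$ | |

### 1.2. Learning Model

The action set is $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$. Context–reward pairs $(x_t,r_t)\in\mathcal X\times[0,1]^{\mathcal A}$ are i.i.d., and $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$. The learner is given a class $\mathcal F$ of $[0,1]$-valued functions with $|\mathcal F|\ge2$.

**Assumption 1 (Realizability).** $f^*\in\mathcal F$.

Before round $t$, the learner selects a policy $\pi_t:\mathcal X\to\mathcal A$, using the history and possibly private randomness. She then observes $x_t$ and $r_t(\pi_t(x_t))$. Every contextual bandit algorithm can be written in this form by drawing its randomness before the context. Define
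$$\Delta(x,a)=\max_{a'}f^*(x,a')-f^*(x,a),\qquad \mathrm{Reg}(\pi)=\mathbb E_x\,\Delta(x,\pi(x)),\qquad R_T=\mathbb E\sum_{t=1}^T\mathrm{Reg}(\pi_t).$$

We use the following terms.

- The learner's *support* is the number of distinct policies among $\pi_1,\dots,\pi_T$.
- A *switch* is a round with $\pi_t\ne\pi_{t-1}$. A *run* is a block of consecutive rounds with the same policy. The support exceeds the number of switches by at most one.
- For a set of rounds, the *exposure* $W(x,a)$ counts the rounds whose policy takes $a$ at $x$, whether or not $x$ arrives.
- The class has a *known default action* if all its members agree on action $0$.

### 1.3. Related Work

**Limited switching.** Batched multi-armed bandits are studied by Perchet et al. (2016) and Gao et al. (2019). The closest trade-off to ours is that of Simchi-Levi and Xu (2023): without contexts, about $(K-1)L$ switches give the regret exponent $\frac12+\frac1{2^{L+2}-2}$. Our exponent is $\frac12+\frac1{4L+2}$. Our lower bound also applies to the support, which never exceeds $K$ without contexts.

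For linear contextual bandits, Ruan et al. (2021) use $O(\log\log T)$ batches of randomized policies under stochastic contexts. Their nearly logarithmic lower bound on switches uses adversarial contexts. In reinforcement learning, Qiao et al. (2022) obtain doubly logarithmic switching for tabular models, and Huang et al. (2022) separate deterministic from randomized deployments by a factor of the dimension.

**Regression-based algorithms.** Inverse gap weighting originates with Abe and Long (1999). Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) extend it to general classes, and Qin and Zhang (2026) give a recent general framework for offline oracles. The algorithm of Xu and Zeevi (2020) is deterministic but updates its policy in every round. To our knowledge, the minimal support in the universal policy space has not been studied.

**Borrowed ideas.** Successive elimination is due to Even-Dar et al. (2006). Action sets that are valid only on average over contexts appear in Krishnamurthy et al. (2023), who randomize over such sets. Classes whose members deviate from a base function at single contexts are a standard source of lower bounds; see Foster et al. (2021).

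### 1.4. Technical Challenges and Our Approach

**Elimination without confidence intervals.** An offline oracle is accurate only on average over contexts, so an elimination rule will sometimes discard the best action. We allow this. We set the threshold equal to the mean squared error divided by the target per-round regret, which bounds the expected cost of the mistakes.

**Many scales, few oracle calls.** The thresholds must pass through $L$ scales, while we want only $O(\log L)$ calls. We use an outdated predictor to assign each action to a scale, and then audit all the assignments with one call.

**Lower bounds under free switching.** A learner may interleave her policies and choose their durations adaptively, so arguments based on batch boundaries do not apply. We use a counting argument on total durations that holds on every sample path.

### 1.5. Organization and Notations

Section 2 treats finite classes and Section 3 treats general oracles. Section 4 explains the main ideas and Section 5 concludes. All proofs are in the appendices.

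Logarithms are natural unless a base is shown, and $\widetilde O$ hides powers of $\log T$. Ties are broken by a fixed rule, and all predictors are assumed measurable. Inside an expectation, an unspecified $x$ is a fresh context, independent of the interaction.

## 2. Algorithm and Guarantees

In this section $\mathcal F$ is finite and $\beta=\lceil16\log|\mathcal F|\rceil$. To *fit* a data set means to call the unweighted least squares oracle for $\mathcal F$ on it.

### 2.1. The Algorithm

Let $C(x)\subseteq\mathcal A$ be action sets and let $b$ be a policy with $b(x)\in C(x)$. A *sweep of $C$ around $b$ with length $\ell$* plays $K-1$ policies for $\ell$ rounds each. Policy $s\in\{1,\dots,K-1\}$ takes the action $b(x)+s \pmod K$ if it lies in $C(x)$, and takes $b(x)$ otherwise. Each action in $C(x)\setminus\{b(x)\}$ therefore receives exposure $\ell$.

A *schedule* consists of

- thresholds $1=\theta_0\ge\theta_1\ge\dots\ge\theta_L=\rho>0$;
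- positive integer lengths $\ell_1,\dots,\ell_L$;
- indices $0=j_0<j_1=1<\dots<j_M=L$.

Level $i$ belongs to epoch $m$ if $j_{m-1}<i\le j_m$.

> **Algorithm 1 (SWEEP).** Set $B_0(x)=\mathcal A$ and $h_1\equiv0$. For $m=1,\dots,M$, write $u=j_{m-1}$ and $v=j_m$, and do the following.
>
> 1. Let $b_m(x)$ maximize $h_m(x,\cdot)$ over $B_{m-1}(x)$. Set $g_m(x,a)=h_m(x,b_m(x))-h_m(x,a)$ and
> $$A_m(x)=\{a\in B_{m-1}(x):g_m(x,a)\le\theta_u\}.$$
> 2. *Audit stage.* Play $b_m$ for $\ell_v$ rounds. For $i=u+1,\dots,v-1$, sweep $\{a\in A_m(x):g_m(x,a)\le\theta_{i-1}\}$ around $b_m$ with length $\ell_i$. Fit $\tilde f_m$ to the data of this stage.
> 3. Set $\tilde g_m(x,a)=\tilde f_m(x,b_m(x))-\tilde f_m(x,a)$ and
> $$B_m(x)=\{a\in A_m(x):\ g_m(x,a)\le\theta_{v-1}\ \text{ or }\ \tilde g_m(x,a)\le g_m(x,a)/2\}.$$
> 4. *Refinement stage.* Sweep $B_m$ around $b_m$ with length $\ell_v$. Fit $\hat f_m$ to the data of this stage. Let $h_{m+1}(x,a)$ equal $\tilde f_m(x,a)$ if $a=b_m(x)$, and $\hat f_m(x,a)$ otherwise.
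>
> After epoch $M$, play $b_{M+1}$, defined as in step 1. Stop whenever $T$ rounds have been played.

Step 3 removes an apparently bad action only if the audit confirms more than half of its predicted gap. The action sets are never tabulated: any policy above can be evaluated at a context with $O(KM)$ predictor evaluations.

Given $L$, the *default schedule* uses $r=(T/(K\beta))^{1/(2L+1)}$ and
$$\theta_i=r^{-i},\qquad \ell_i=\lceil\beta r^{L+i}\rceil,\qquad M=\lfloor\log_2L\rfloor+1,\qquad j_m=L+1-\lfloor L/2^{m-1}\rfloor\quad(m\ge1).$$

### 2.2. Theoretical Guarantees

**Theorem 1.** *Let $L\ge1$ and $T\ge2^{2L+1}K\beta$. With the default schedule, SWEEP consists of at most $(K-1)L+M+1$ runs, makes at most $2M$ oracle calls, and satisfies*
$$R_T\le100\,M\,T\Big(\frac{K\beta}{T}\Big)^{\frac L{2L+1}}.$$
*If $\mathcal F$ has a known default action, a variant attains the same regret bound with $(K-1)L+1$ runs.*

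**Corollary 1.** *Let $T\ge8K\beta$. With $O(\log\log T)$ oracle calls, SWEEP attains*

*(a) regret $O(\sqrt{KT\log|\mathcal F|}\,\log\log T)$ in $O(K\log T)$ runs;*

*(b) regret $O(\sqrt{KT\log|\mathcal F|}\,(\log T)^{1/4}\log\log T)$ in $O(K\log T/\log\log T)$ runs.*

In our lower bounds the learner knows $\mathcal F$ and the context distribution. She may randomize, and her computation is unrestricted.

**Theorem 2.** *Let $L\ge0$, $1\le S\le(K-1)(L+1)$ and $\sigma=1-\frac{S-1}{(K-1)(L+1)}$. Suppose $T\ge3$ and $(L+1)\log T\le\log N\le T/(2K)$. There are a distribution on a finite context space and a class $\mathcal F$ of size at most $N$, with a known default action, such that the following holds. Every learner whose support is almost surely at most $S$ has, for some $f^*\in\mathcal F$ and Bernoulli rewards,*
$$R_T\ge\frac{\sigma^2}{10^4(L+1)^3}\;T\Big(\frac{K\log N}{T\log T}\Big)^{\frac L{2L+1}}.$$

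For fixed $K$ and $S$ and a known default action, the minimax exponent of $T$ is therefore exactly
$$\frac{L+1}{2L+1},\qquad\text{where } L=\Big\lfloor\frac{S-1}{K-1}\Big\rfloor .$$
Without a known default action, the least budget that attains the exponent $\frac{L+1}{2L+1}$ lies between $(K-1)L+1$ and $(K-1)L+\lfloor\log_2L\rfloor+2$.

The dependence on $K$ is also tight. If $K\ge2M+1$, the budget $S=(K-1)L+M+1$ has $\sigma\ge1/(2L+2)$. The two theorems then agree in $K$, $T$ and $\log|\mathcal F|$ up to a factor $\mathrm{poly}(L)\sqrt{\log T}$.

**Corollary 2.** *Fix $c,C>0$, and let $T$ be large with $\log^2T\le\log N\le T^{1-c}/K$. If support $S$ suffices for regret $\sqrt{KT\log N}(\log T)^C$ on all instances with $|\mathcal F|\le N$, then $S=\Omega(K\log T/\log\log T)$.*

### 2.3. Unknown Horizon

Restarting SWEEP with growing guesses of $T$ would create new policies at every restart. The next algorithm keeps its old policies and replays them. Each epoch adds $K$ policies, which cover the actions that now appear underexplored.

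> **Algorithm 2 (REPLAY).** Set $C_1(x)=\mathcal A$ and $b_1\equiv0$. For epochs $s=1,2,\dots$, do the following.
>
> 1. For each $i\le s$ and $a\in\mathcal A$, play for $\beta\,i!\,s!$ rounds the policy that takes $a$ if $a\in C_i(x)$ and takes $b_i(x)$ otherwise.
> 2. Fit $\hat f_s$ to the data of this epoch. Let $b_{s+1}(x)$ maximize $\hat f_s(x,\cdot)$ over $\mathcal A$, and set $\hat g_s(x,a)=\hat f_s(x,b_{s+1}(x))-\hat f_s(x,a)$.
> 3. With $G_s(x,a)=\min\{1/i!:\ i\le s,\ a\in C_i(x)\}$, set
> $$C_{s+1}(x)=\{a:(2s+1)\,\hat g_s(x,a)\le G_s(x,a)\}.$$

**Theorem 3.** *Let $s$ be the epoch that contains round $T$. Then $s=O(\log T/\log\log T)$. By round $T$, REPLAY has used at most $Ks$ policies, $Ks^2$ switches and $s$ oracle calls, and $R_T=O(s^7\sqrt{KT\log|\mathcal F|})$.*

The quadratic number of switches cannot be avoided.

**Theorem 4.** *Fix $C>0$. For all large $T$ and $2\le K\le\sqrt T$, there are a context distribution and a class with $|\mathcal F|\le T$ such that the following holds under Bernoulli rewards. Suppose a learner has $R_t\le\sqrt{Kt}(\log T)^C$ for all $t\le T$ and all $f^*\in\mathcal F$. Then for some $f^*\in\mathcal F$, her expected number of switches by round $T$ is $\Omega(K(\log T/\log\log T)^2)$.*

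## 3. General Offline Regression Oracles

We now allow any class and any oracle. The following is the in-expectation form of Assumption 2 of Simchi-Levi and Xu (2022).

**Assumption 2.** For every action selection kernel $p$, given $n$ i.i.d. samples $(x,a,r(a))$ with $a\sim p(\cdot\mid x)$, the oracle returns $\hat f$ with
$$\mathbb E\sum_ap(a\mid x)\big(\hat f(x,a)-f^*(x,a)\big)^2\le\mathcal E(n).$$

A stage of SWEEP does not produce an i.i.d. sample, but this can be repaired without extra runs. Suppose the stage prescribes policies $\pi^1,\pi^2,\dots$ with nominal lengths $n_1,n_2,\dots$ summing to $n$.

1. Draw $n$ independent labels, each equal to $i$ with probability $n_i/n$.
2. Play $\pi^i$ in one run whose length is the number of labels equal to $i$.
3. Place its observations at the positions of those labels.

The resulting sample is i.i.d. from the kernel $W(x,a)/n$, where $W$ is the nominal exposure. We call this algorithm SWEEP+.

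**Theorem 5.** *Under Assumption 2, suppose the schedule satisfies:*

*(i) $\theta_{v-1}^2\ge\rho\,\theta_u$ in every epoch $m\ge2$, where $u=j_{m-1}$ and $v=j_m$;*

*(ii) $n\,\mathcal E(n)\le\rho\,\theta_i\ell_i$ whenever a stage of length $n$ and a level $i$ belong to the same epoch.*

*Let $\Gamma=\max_i\theta_{i-1}(\ell_1+\dots+\ell_i)$. Then SWEEP+ consists of at most $(K-1)L+M+1$ runs, and*
$$R_T\le M\,(17K\Gamma+32\rho T).\tag{1}$$

**Example 1 (Parametric rates).** Suppose $\mathcal E(n)=\beta/n$ for some $\beta\ge1$. The default schedule with this $\beta$ gives the regret bound of Theorem 1.

**Example 2 (Nonparametric rates).** Suppose $\mathcal E(n)=cn^{-\alpha}$ with $c\ge1$ and $0<\alpha<1$, and that $\rho=\sqrt{K\mathcal E(T)}<1$. Let $L$ be the least positive integer with $\alpha^{L-1}\log(1/\rho)\le1$. Take
$$j_m=m,\qquad\theta_i=\rho^{1-\alpha^i}\ \ (i<L),\qquad\ell_i=\big\lceil(T/K)(\rho/\theta_i)^{1/\alpha}\big\rceil.$$
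Condition (i) holds because $\theta_i\ge\rho$. Condition (ii) holds because $c(K\ell_i)^{1-\alpha}\le\rho\theta_i\ell_i$. Also $K\ell_i\theta_{i-1}\le K+e\rho T\le4\rho T$, so $K\Gamma\le4L\rho T$.

The regret is thus $O(L^2\,T\sqrt{K\mathcal E(T)})$ with $KL+1$ policies, where $L=O_\alpha(\log\log T)$. Doubly logarithmic support therefore suffices to match FALCON+ at any fixed rate $\alpha<1$. The barrier in Corollary 2 arises at the parametric rate.

## 4. Regret Analysis

This section describes the ideas informally.

### 4.1. Charging Mistakes to Squared Error

Suppose every surviving action has exposure $\ell_i\approx\beta/(\rho\theta_i)$. The squared errors at a context then sum to $\theta_iZ(x)$, where $Z$ has mean at most $\rho$. The learner does not know $Z(x)$, and it may be large at some contexts.

Eliminating at threshold $\theta_i$ loses at most $2\sqrt{\theta_iZ(x)}-\theta_i\le Z(x)$. This holds at every context, so the expected loss is at most $\rho$ even though the best action is sometimes discarded.

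The audit uses the same accounting. An apparently bad action survives only if one of two predictors made an error comparable to its predicted gap. The cost of exploring it further is charged to that error.

### 4.2. Why Every Scale Needs Its Own Policies

Take $K=2$ and a target regret $\rho T$. Consider $\varepsilon/\rho$ equally likely contexts at which action $1$ is worse than action $0$ by $\varepsilon$. At one unknown context it may be better by $\varepsilon$ instead. Missing this exception costs $\rho T$, so the learner must test most contexts.

A test requires exposure about $1/(\rho\varepsilon)$, while the regret budget allows exposure about $\rho T/\varepsilon$. Some policy must therefore have total duration roughly in the window
$$\Big[\frac1{\rho\varepsilon},\ \frac{\rho T}{\varepsilon}\Big].$$
The ratio of the endpoints is $\rho^2T$ at every scale $\varepsilon$. Covering all $\varepsilon\in[\rho,1]$ with $L$ durations requires $(\rho^2T)^L\gtrsim1/\rho$, which gives $\rho\gtrsim T^{-L/(2L+1)}$.

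Without contexts, the window is $[\varepsilon^{-2},\rho T/\varepsilon]$. It widens as $\varepsilon$ grows, which is why doubly logarithmic schedules work there.

### 4.3. Inverse Gap Weighting as a Time Average

An action whose predicted gap stays near $g$ is swept until the threshold falls below $g$. Its exposure is then about $\beta/(\rho g)$. For constant $r$, this is a fraction $1/(\gamma g)$ of the horizon with $\gamma\asymp\sqrt{KT/\beta}$, which is FALCON's learning rate. Inverse gap weighting can thus be read as the time average of successive elimination.

## 5. Concluding Remarks

Near-optimal learning with a general finite class requires $\Theta(K\log T/\log\log T)$ deterministic policies, and offline regression suffices to find them. The lower bound uses contexts that recur, as it must by the observation in the introduction.

**Future directions.** Without a known default action, our budgets for a given exponent differ by $\lfloor\log_2L\rfloor+1$ policies, and the exact value remains open. We have not optimized the logarithmic factors in Theorem 3. It would also be useful to know which structural properties of a particular class determine its minimal support.

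## Appendix A. Proof of Theorem 1 and Theorem 5

For the analysis, let the algorithm complete all $M$ epochs even if this takes more than $T$ rounds. Only the first $T$ rounds count toward $R_T$.

### A.1. Estimation Errors

For a stage with nominal exposure $W$, define
$$\mathrm{err}_f(x)=\sum_aW(x,a)\big(f(x,a)-f^*(x,a)\big)^2.$$
The next lemma is standard; compare Agarwal et al. (2012).

**Lemma 1.** *If the policies and lengths of a stage are fixed before it starts, its least squares fit $\hat f$ satisfies $\mathbb E\,\mathrm{err}_{\hat f}(x)\le16\log|\mathcal F|$.*

*Proof.* Condition on the past, so that the observations of the stage are independent. Fix $f\in\mathcal F$. Let $D_t(f)$ be its square loss in round $t$ minus that of $f^*$, and let $v_t=\mathbb E\,(f-f^*)^2(x_t,\pi_t(x_t))$. Then $|D_t|\le1$, $\mathbb ED_t=v_t$ and $\mathbb ED_t^2\le4v_t$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{-D_t/8}\le e^{-v_t/16}$.

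Put $V(f)=\sum_tv_t=\mathbb E_x\mathrm{err}_f(x)$. Because $\sum_tD_t(\hat f)\le0$,
$$\mathbb Ee^{V(\hat f)/16}\le\sum_{f\in\mathcal F}\mathbb E\exp\Big(\frac{V(f)}{16}-\frac18\sum_tD_t(f)\Big)\le|\mathcal F|.$$
Jensen's inequality finishes the proof. ∎

Let $\beta_m=\rho\min\theta_i\ell_i$, with the minimum taken over the levels of epoch $m$. Both fits of epoch $m$ have expected error at most $\beta_m$. For Theorem 1 this follows from Lemma 1 and $\rho\theta_i\ell_i\ge\beta$. For Theorem 5 it follows from Assumption 2 and condition (ii). Define
$$Z_m(x)=\frac{\rho}{\beta_m}\big(\mathrm{err}_{\tilde f_m}(x)+\mathrm{err}_{\hat f_m}(x)\big),\qquad Z=\sum_{m=1}^MZ_m,$$
where each error uses the exposure of its own stage. Then $\mathbb EZ_m\le2\rho$ and $\mathbb EZ\le2M\rho$.

If an action has exposure at least $\ell_i$ at $x$ in a stage of epoch $m$, and level $i$ belongs to that epoch, then the stage's fit $f$ satisfies
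$$|f(x,a)-f^*(x,a)|\le\sqrt{\theta_iZ_m(x)}.\tag{2}$$

### A.2. Per-Context Properties of the Algorithm

We fix a context and omit it from the notation. In epoch $m$ we write $u=j_{m-1}$ and $v=j_m$.

**Lemma 2.** *(a) If $a\in B_m$, then $|h_{m+1}(a)-f^*(a)|\le\sqrt{\theta_vZ_m}$.*

*(b) If $a\in A_m$ and $g_m(a)>\theta_{v-1}$, then $|\tilde g_m(a)-(f^*(b_m)-f^*(a))|\le2\sqrt{g_m(a)Z_m}$.*

*Proof.* (a) The action $b_m$ has exposure at least $\ell_v$ in the audit stage. Every other action of $B_m$ has exposure $\ell_v$ in the refinement stage. Apply (2).

(b) Since $\theta_{v-1}<g_m(a)\le\theta_u$, some $i\in\{u+1,\dots,v-1\}$ has $\theta_i<g_m(a)\le\theta_{i-1}$. The audit gives $a$ exposure at least $\ell_i$ and gives $b_m$ exposure at least $\ell_v$. Apply (2) to both, and use $\theta_v\le\theta_i<g_m(a)$. ∎

For a set $C$ of actions, write $\delta(C)=\min_{a\in C}\Delta(a)$.

**Lemma 3.** *$\delta(B_m)\le3(Z_1+\dots+Z_m)$ for all $m\le M$.*

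*Proof.* Suppose step 3 removes the best action $a$ of $A_m$. With $g=g_m(a)$, Lemma 2(b) gives
$$f^*(a)-f^*(b_m)\le-g/2+2\sqrt{gZ_m}\le2Z_m.$$
Since $b_m\in B_m$, we have $\delta(B_m)\le\delta(A_m)+2Z_m$ in all cases.

Suppose next that the best action $a$ of $B_m$ is not in $A_{m+1}$. Then $g_{m+1}(a)>\theta_v$, and Lemma 2(a) gives
$$f^*(a)-f^*(b_{m+1})\le-\theta_v+2\sqrt{\theta_vZ_m}\le Z_m.$$
Since $b_{m+1}\in A_{m+1}$, we have $\delta(A_{m+1})\le\delta(B_m)+Z_m$. The claim follows by induction from $\delta(A_1)=0$. ∎

For $2\le m\le M+1$, put $e_m=\sqrt{\theta_uZ_{m-1}}$.

**Lemma 4.** *(a) If $2\le m\le M+1$ and $a\in B_{m-1}$, then $\Delta(a)\le\delta(B_{m-1})+g_m(a)+2e_m$.*

*(b) If $2\le m\le M$ and $a\in B_m$, then $g_m(a)\le\theta_{v-1}+8e_m+16Z_m$.*

*Proof.* By Lemma 2(a), $h_m$ is within $e_m$ of $f^*$ on $B_{m-1}$. Since $b_m$ maximizes $h_m$ on this set, (a) follows.

For (b), assume $g=g_m(a)>\theta_{v-1}$. Since $a\in B_m$, Lemma 2(b) gives
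$$g/2\ge\tilde g_m(a)\ge f^*(b_m)-f^*(a)-2\sqrt{gZ_m}\ge g-2e_m-(g/4+4Z_m).$$
Rearranging gives $g\le8e_m+16Z_m$. ∎

### A.3. Bounding the Regret

*Proof of Theorem 5.* Each level contributes $K-1$ runs, each epoch contributes one run of $b_m$, and there is one final run. This gives the count.

For $m\ge2$, Lemmas 3 and 4 show that a policy $\pi$ of epoch $m$ satisfies
$$\Delta(x,\pi(x))\le16Z(x)+10e_m(x)+\begin{cases}g_m(x,\pi(x))&\text{in the audit stage},\\ \theta_{v-1}&\text{in the refinement stage}.\end{cases}\tag{3}$$
The final policy satisfies $\Delta(x,b_{M+1}(x))\le3Z+2\sqrt{\rho Z_M}\le\rho+4Z$.

The number of rounds that a run occupies within the horizon is independent of its policy. Indeed, stage lengths are deterministic and the labels are drawn afresh. So $R_T$ is the sum over runs of the expected duration times $\mathbb E\,\mathrm{Reg}(\pi)$. The expected durations sum to $T$, and within each epoch they are at most the nominal lengths.

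The term $16Z$ and the final policy each cost at most $32M\rho$ per round in expectation. Together they contribute at most $32M\rho T$. Epoch 1 contributes at most $K\ell_1\le K\Gamma$. It remains to sum the other terms of (3) over an epoch $m\ge2$.

- The terms $g_m$ sum to at most $\sum_{a\ne b_m}g_m(a)W(x,a)$, where $W$ is the audit exposure. If $i$ is the last audit level that sweeps $a$, then $g_m(a)\le\theta_{i-1}$ and $W(x,a)\le\ell_1+\dots+\ell_i$. The sum is therefore at most $K\Gamma$.
- The terms $\theta_{v-1}$ sum to at most $K\ell_v\theta_{v-1}\le K\Gamma$.
- By condition (i), $\mathbb Ee_m\le\sqrt{2\rho\theta_u}\le\sqrt2\,\theta_{v-1}$. The epoch has at most $K(\ell_1+\dots+\ell_v)$ rounds, so the terms $10e_m$ contribute at most $10\sqrt2\,K\Gamma$.

Since $2+10\sqrt2<17$, inequality (1) follows. ∎

*Proof of Theorem 1.* The argument above applies to SWEEP with its deterministic lengths, once we check condition (i). For $m\ge2$, let $q=\lfloor L/2^{m-2}\rfloor$. Then $u=L+1-q$ and $v-1=L-\lfloor q/2\rfloor\le(L+u)/2$, which is (i).

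The hypothesis on $T$ gives $r\ge2$, so $\ell_1+\dots+\ell_i\le4\beta r^{L+i}$. Hence $K\Gamma\le4K\beta r^{L+1}=4\rho T$, and (1) gives $R_T\le100M\rho T$.

For a known default action, make three changes:

- omit the separate runs of $b_1,\dots,b_M$;
- let policy $s\in\{1,\dots,K-1\}$ of a sweep take action $s$ if $s\in C(x)$, and $b(x)$ otherwise;
- set $h_{m+1}=\hat f_m$.

If $v=u+1$, the audit is empty and $B_m=A_m$. Every fit is exact on action $0$. Every other action of a swept set, including $b_m$, has exposure at least the length of the sweep. So Lemma 2 still holds, and the rest of the proof is unchanged. ∎

*Proof of Corollary 1.* We have $\rho T=\sqrt{rK\beta T}$. For (a), take the largest $L$ allowed by Theorem 1, so that $r<4$. For (b), take the smaller of that value and $\lceil\log T/\log\log T\rceil$, so that $r\le\max\{4,\sqrt{\log T}\}$. ∎

## Appendix B. Proof of Theorem 3

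Treat epoch $s$ as one stage. Put $\rho_s=1/s!$ and $Z_s=(\rho_s/\beta)\,\mathrm{err}_{\hat f_s}$. Lemma 1 gives $\mathbb EZ_s\le\rho_s$.

Fix a context. Action $a$ has exposure at least $\beta/(\rho_sG_s(a))$ in epoch $s$, so
$$|\hat f_s(a)-f^*(a)|\le\sqrt{G_s(a)Z_s}.$$
Define
$$Y_s=\max_a\{G_s(a)-2s\Delta(a)\}\ge0,\qquad\eta_s=4s^2Z_s+\sqrt{Y_sZ_s}.$$
Then
$$|\hat f_s(a)-f^*(a)|\le\sqrt{2s\Delta(a)Z_s}+\sqrt{Y_sZ_s}\le\frac{\Delta(a)}{8s}+\eta_s.$$
It follows that $|\max_a\hat f_s(a)-\max_af^*(a)|\le\eta_s$, and hence
$$|\hat g_s(a)-\Delta(a)|\le\frac{\Delta(a)}{8s}+2\eta_s.\tag{4}$$

If $a\notin C_{s+1}$, then (4) gives
$$G_{s+1}(a)=G_s(a)<(2s+1)\hat g_s(a)\le2(s+1)\Delta(a)+6s\eta_s.$$
If $a\in C_{s+1}$, then $G_{s+1}(a)=\rho_{s+1}$. Therefore $Y_{s+1}\le\rho_{s+1}+6s\eta_s$.

Let $y_s=\mathbb EY_s/\rho_s$. By the Cauchy–Schwarz inequality, $\mathbb E\eta_s\le(4s^2+\sqrt{y_s})\rho_s$, so
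$$y_{s+1}\le1+6s(s+1)(4s^2+\sqrt{y_s}).$$
Since $y_1=1$, induction gives $y_s\le100s^4$ and $\mathbb E\eta_s\le14s^2\rho_s$.

For $a\in C_{s+1}$, inequality (4) also gives
$$(2s+\tfrac58)\Delta(a)-6s\eta_s\le(2s+1)\hat g_s(a)\le G_s(a)\le2s\Delta(a)+Y_s.$$
Thus $\Delta(a)\le2Y_s+12s\eta_s$, and the right side has mean at most $368s^4\rho_s$.

Since $b_i(x)\in C_i(x)$, each policy built from $C_i$ has $\mathbb E\,\mathrm{Reg}(\pi)\le368\,i^5/i!$. This is trivial for $i=1$. Epoch $s$ therefore costs at most $368K\beta s^6s!$, and the first $s$ epochs cost at most twice that.

If round $T$ lies in epoch $s\ge2$, then $T\ge K\beta((s-1)!)^2$. This gives $s=O(\log T/\log\log T)$ and $R_T\le736s^7\sqrt{K\beta T}$. If $s=1$, then $R_T\le T\le\sqrt{K\beta T}$.

Finally, epoch $i$ introduces $K$ policies, consists of $Ki$ runs and makes one oracle call. ∎

## Appendix C. Proof of Theorem 2 and Theorem 4

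### C.1. Change of Measure

Write $k=K-1$ and $[k]=\{1,\dots,k\}$. Rewards are Bernoulli, and action $0$ always has mean $1/2$. Each context $x$ has a scale $\varepsilon\le1/4$, and every $a\in[k]$ has mean $1/2-\varepsilon$ there. To *flip* the pair $(x,a)$ is to change its mean to $1/2+\varepsilon$.

**Lemma 5.** *Let $x$ have probability $\mu$ and scale $\varepsilon$. Let $P$ and $P'$ be the laws of the interaction in two instances that differ only in that $(x,a)$ is flipped under $P'$. Let $W$ be the exposure of $(x,a)$ up to a fixed round. If $22\mu\varepsilon^2w\le1$, then*
$$P'(W\le w)\ge P(W\le w)^2/e.$$

*Proof.* Consider the first $\lfloor w\rfloor$ rounds with $\pi_t(x)=a$, or all such rounds up to the fixed round if there are fewer. Let $\Lambda$ be the product of the likelihood ratios $dP/dP'$ of the observations in these rounds. Given the past, each factor has second moment
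$$1+\frac{4\mu\varepsilon^2}{1/4-\varepsilon^2}\le1+22\mu\varepsilon^2$$
under $P'$. Hence $\mathbb E'\Lambda^2\le(1+22\mu\varepsilon^2)^w\le e$.

On the event $\{W\le w\}$, $\Lambda$ is the full likelihood ratio. The Cauchy–Schwarz inequality gives
$$P(W\le w)=\mathbb E'[\Lambda\,\mathbb I\{W\le w\}]\le\sqrt{e\,P'(W\le w)}.\qquad∎$$

### C.2. Proof of Theorem 2

**The instance.** Set
$$n=L+1,\qquad d=\Big\lfloor\frac{\log N}{n\log T}\Big\rfloor\ge1,\qquad r=\Big(\frac{T}{2nkd}\Big)^{\frac1{2L+1}}\ge1.$$
For each $j\in\{1,\dots,n\}$, create $d$ disjoint groups of $m_j=\lceil r^{n-j}\rceil$ contexts. These contexts have scale $\varepsilon_j=r^{1-j}/4$ and probability $\mu_j=1/(ndm_j)$ each. Thus
$$\frac{r^{-L}}{8nd}\le\mu_j\varepsilon_j\le\frac{r^{-L}}{4nd}.\tag{5}$$

Let $\mathcal F$ consist of all functions with at most one flipped pair in each group. We have $km_j\le T/2$: for $L\ge1$ use $m_j\le2r^{2L+1}$, and for $L=0$ use $m_j=1$. Hence $|\mathcal F|\le T^{nd}\le N$.

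We draw $f^*$ from the following prior. Independently for each group, with probability $1/(2n)$ one uniformly chosen pair is flipped. Otherwise the group is *clean*. Let $\bar R$ be the prior average of $R_T$. It suffices to bound $\bar R$ from below.

Define
$$\tau_j=\frac{\sigma d\,r^{L+j}}4\quad(0\le j\le n),\qquad w_j=\frac{2n\tau_{j-1}}\sigma=\frac{nd\,r^{L+j-1}}2\quad(1\le j\le n).$$
Then $\tau_n=\sigma T/(8nk)<T/S$ and $w_j\le T/2$. By (5), $22\mu_j\varepsilon_j^2w_j\le22/32$.

Let $W$ be the exposure over all $T$ rounds. Call a pair $(x,a)$ at scale $j$, with $a\in[k]$, *overexposed* if $W(x,a)>\tau_j$ and *underexposed* if $W(x,a)\le w_j$.

**Lemma 6.** *On every sample path with support at most $S$, there is a $j$ such that at every context of scale $j$, at least $\sigma k/2$ actions are overexposed or underexposed.*

*Proof.* The duration of a policy is the total number of rounds in which it is used. Some policy has duration at least $T/S>\tau_n$. So at most $S-1=(1-\sigma)nk$ of the policies used have duration at most $\tau_n$. Hence, for some $j$, at most $(1-\sigma)k$ policies have duration in $(\tau_{j-1},\tau_j]$.

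Fix a context $x$ of scale $j$. At least $\sigma k$ actions of $[k]$ are taken at $x$ by none of these policies. If such an action is not overexposed, all its exposure comes from policies of duration at most $\tau_{j-1}$. Those policies have total duration at most $nk\tau_{j-1}=\sigma kw_j/2$. They can therefore give exposure above $w_j$ to at most $\sigma k/2$ actions. ∎

For a group $G$, let $O_G$ and $U_G$ be the fractions of pairs in $G\times[k]$ that are overexposed and underexposed. By Lemma 6,
$$\sum_{G\text{ clean}}(O_G+U_G)\ge\frac\sigma2\big(d-\#\{\text{groups that are not clean}\}\big).$$
The expected number of groups that are not clean is $d/2$. So the left side has mean at least $\sigma d/4$, and one of the following cases occurs.

**Case 1: $\mathbb E\sum_{G\text{ clean}}O_G\ge\sigma d/8$.** A clean group of scale $j$ contributes regret at least
$$km_jO_G\cdot\mu_j\varepsilon_j\tau_j=\frac{\sigma Tr^{-L}}{32n^2d}\,O_G.$$
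Hence $\bar R\ge\sigma^2Tr^{-L}/(256n^2)$.

**Case 2: $\mathbb E\sum_{G\text{ clean}}U_G\ge\sigma d/8$.** Put $\bar u_G=\mathbb E[U_G\mid G\text{ clean}]$, so that $\sum_G\bar u_G\ge\sigma d/8$.

Apply Lemma 5 for each pair in $G$ and each configuration of the other groups, and average using Jensen's inequality. This shows that, given that $G$ is not clean, its flipped pair is underexposed with probability at least $\bar u_G^2/e$.

In that event, at least $T/2$ rounds use a policy with gap at least $\varepsilon_j$ at the flipped context. By (5), the group then contributes regret at least $Tr^{-L}/(16nd)$. There are $nd$ groups, so the Cauchy–Schwarz inequality gives
$$\bar R\ge\frac{Tr^{-L}}{16nd}\cdot\frac1{2ne}\sum_G\bar u_G^2\ge\frac{Tr^{-L}}{32en^2d}\cdot\frac{(\sigma d/8)^2}{nd}=\frac{\sigma^2Tr^{-L}}{2048\,e\,n^3}.$$

This last bound holds in both cases. Since $2nkd\ge K\log N/(2\log T)$,
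$$r^{-L}\ge\frac1{\sqrt2}\Big(\frac{K\log N}{T\log T}\Big)^{\frac L{2L+1}}.$$
The theorem follows because $2048\sqrt2\,e<10^4$. ∎

*Proof of Corollary 2.* Take $L+1=\lceil2S/k\rceil$, so that $\sigma\ge1/2$ and $S\ge kL/2$. If $L+1>\log T$, we are done. Otherwise Theorem 2 applies and gives $T^{c/(4L+2)}\le4\cdot10^4(\log T)^{C+7/2}$. Hence $L=\Omega(\log T/\log\log T)$. ∎

### C.3. Proof of Theorem 4

**The instance.** Set
$$r=\lceil(\log T)^{C+3}\rceil,\qquad n=\Big\lfloor\frac{\log T}{24\log r}\Big\rfloor,\qquad\kappa=\frac{2n^2(\log T)^C}r.$$
Then $n=\Theta(\log T/\log\log T)$ and $\kappa\le2/\log T$. For $n\le s\le2n$, let $T_s=Kr^{6s}$, which is at most $T$.

For $n<s\le2n$ and $1\le j\le n$, create a group $G_{s,j}$ of $r^{3(s-j)-1}$ equally likely contexts, with total probability $1/n^2$ and scale $r^{-3j}$. Let $\mathcal F$ consist of the function $f_0$ with no flips and all functions with exactly one flip. For large $T$, $|\mathcal F|\le1+kn^2r^{6n}\le T$. We count switches under $f_0$.

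**Exposure in one period.** Fix $(s,j)$ and put $\nu=r^{3(s+j)}$. Let $\mu$ and $\varepsilon$ be the probability and scale of a context in $G_{s,j}$. Choose a pair uniformly from $G_{s,j}\times[k]$, and let $W_t$ be its exposure in the first $t$ rounds.

Under $f_0$ we have $R_t\ge(k\varepsilon/n^2)\,\mathbb EW_t$. The assumed regret bound then gives $\mathbb EW_{T_s}\le\kappa r\nu$ and $\mathbb EW_{T_{s-1}}\le\kappa\nu/r^2$. By Markov's inequality,
$$P(W_{T_s}>r\nu)\le\kappa,\qquad P(W_{T_{s-1}}>\nu/r^2)\le\kappa.$$

Now flip the pair. On the event $W_{T_s}\le\nu/r$, the regret by round $T_s$ is at least $\mu\varepsilon T_s/2=Kr^{3s+1}/(2n^2)$. The assumed bound is $Kr^{3s}(\log T)^C$, so this event has probability at most $\kappa$ in the flipped instance. Since $22\mu\varepsilon^2\nu/r=22/n^2\le1$, Lemma 5 gives $P(W_{T_s}\le\nu/r)\le\sqrt{e\kappa}$ under $f_0$.

So with probability $1-o(1)$, the pair's exposure during the period $I_s=(T_{s-1},T_s]$ lies in $[\nu/(2r),\,r\nu]$. Call $(s,j)$ *good* if some context of $G_{s,j}$ has at least $k/2$ actions in $[k]$ whose exposure during $I_s$ lies in this range. If $(s,j)$ is not good, more than half of all pairs fall outside the range. Thus $(s,j)$ is good with probability at least $1/2$ for large $T$.

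**Counting runs.** Let $N_s$ be the number of maximal runs within $I_s$. Say that a run has *type $j$* if its length lies in $(r^{3(s+j)-2},\,r^{3(s+j)+1}]$. These ranges are disjoint for different $j$.

Suppose $(s,j)$ is good, with witnessing context $x$. Each of the corresponding actions is taken at $x$ either by a run of type $j$, or by at least $r/2$ runs of length at most $\nu/r^2$. Different actions use different runs. So either there are at least $k/4$ runs of type $j$, or $N_s\ge kr/8\ge kn/4$. It follows that
$$N_s\ge\frac k4\,\#\{j:(s,j)\text{ is good}\},$$
and hence $\mathbb EN_s\ge kn/8$.

The periods are disjoint, and $I_s$ contains at least $N_s-1$ switches. The expected number of switches is therefore at least
$$n\Big(\frac{kn}8-1\Big)=\Omega\big(K(\log T/\log\log T)^2\big).\qquad∎$$
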